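# Gaussian and Wiener chaos limits for kNN conditional U-processes of functional mixing data, through a coupling with independent observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $k$-nearest neighbor ($k$NN) conditional $U$-processes at fixed points of a semi-metric space, for stationary absolutely regular data. The kernels form a VC-type class with a product envelope. Under a local moment bound, a two-point small-ball bound and one condition linking $k$ to the mixing rate, we couple the local observations with independent ones. The Hoeffding components of every order $r$ of the two samples then differ uniformly by $o_{\mathbb P}(k^{r/2})$. If the conditional moments are equicontinuous, this gives a Gaussian limit at the rate $\sqrt k$, jointly in the kernel and in the numbers of neighbors. For kernels degenerate of rank $c$, under undersmoothing in weighted total variation, it gives a Wiener chaos limit at the rate $k^{c/2}$. For the coupling and the Gaussian limit, the mixing condition is necessary in the worst case when only second moments are assumed. With higher moments and the usual two-point bound, it is necessary for regularly varying mixing rates.

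**Keywords:** conditional $U$-statistic; degenerate $U$-process; functional data; nearest neighbors; absolute regularity; maximal coupling; Wiener chaos

**Mathematics Subject Classification:** 60F17, 60F05, 62G08, 62G20

## 1. Introduction and motivations

The limit theory of $U$-statistics of independent observations, begun in [16], has two parts. A nondegenerate kernel has a Gaussian limit. A kernel whose first $c-1$ projections vanish has as its limit a multiple Wiener–Itô integral of order $c$ [9]. Both parts hold uniformly over Vapnik–Chervonenkis (VC) classes [1, 8]. The second matters for testing, since many test statistics are degenerate under the null hypothesis. For absolutely regular data, Gaussian limits are obtained in [2] for classes of kernels and, recently, in [13] for a single kernel.

Conditional $U$-statistics were introduced by Stute [23] and carried over to dependent data in [15]. Their limit laws for independent data and a single kernel are studied further in [21]. For functional covariates and deterministic bandwidths, we refer to [17] for regression and to [6] for conditional $U$-processes. Concerning nearest neighbors, [20] proves a uniform central limit theorem of order one for independent data in $\mathbb R^d$, with $k/\log n\to\infty$. The neighbor radii of mixing sequences are examined in [12].

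Our starting point is Theorem 4.7 of Bouzebda and Nezzal [7], a uniform central limit theorem for $k$NN conditional $U$-processes of order $m$ with functional mixing data. A single index version appears in [5]. That theorem leaves three questions open.

- Its normalization is $(k^m/n^{m-1})^{1/2}$, which is $o(\sqrt k)$ when $m\ge2$. What is the limit at the scale $\sqrt k$ suggested by [23]?
- What are the rate and the limit for degenerate kernels?
- Which combinations of $k$ and the mixing rate are really needed?

### 1.1. Paper contribution

Theorem 3.1 replaces the dependent local sample by an independent one, simultaneously in all Hoeffding components and at the natural scale of each. From it we derive the Gaussian limit (Theorem 4.1) and, under smoothness in total variation, the chaos limits of all ranks (Theorem 4.2). Both hold for VC-type classes with a product envelope. We know of no earlier chaos limit for conditional $U$-processes of dependent data. Theorem 4.3 and Corollary 4.4 address necessity. For bounded kernels and the usual two-point bound, for instance, every $k\to\infty$ with $k=o(n)$ is admissible exactly when the mixing rate is $o(\ell^{-2})$.

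The closest precedent for the coupling is Neumann's approximation [18] of kernel density estimators by estimators built from independent data. Normality of such estimators under weak mixing and bandwidth conditions is studied in [3, 11]. These results concern linear statistics. Our proof borrows Goldstein's maximal coupling [14], used for empirical processes by Rio [22], the generating product of [9], and decoupling by random partitions as in [4].

### 1.2. Paper organization

Section 2 gives the model and the assumptions. The coupling is stated in Section 3 and the limit theorems in Section 4. Applications and concluding remarks occupy Sections 5 and 6. The theorems are proved in Section 7 and the lemmas in Appendix A. Appendix B states the known results that we use.

## 2. The functional framework

### 2.1. Generality on the model

Let $\{(X_i,Y_i)\}_{i\in\mathbb Z}$ be strictly stationary, with absolute regularity coefficients $\beta(\ell)\to0$. The $Y_i$ lie in a Polish space $\mathcal Y$. The $X_i$ lie in a semi-metric space $(\mathcal X,d)$ with measurable balls. Fix $t_1,\dots,t_m\in\mathcal X$, with repetitions allowed. Let $\mathcal T$ be the set of these points, those at distance zero being identified. Throughout,
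$$k=k_n\to\infty,\qquad p=k/n\to0 .$$

Let $H_{n,k}(t)$ be the $k$th smallest of $d(t,X_1),\dots,d(t,X_n)$, and let $I(m,n)$ be the set of $m$-tuples of distinct integers in $[1,n]$. Fix $0<s_*\le1\le s^*$ and put $\mathcal S=[s_*,s^*]^m$. For $\mathbf s\in\mathcal S$, set $H_j=H_{n,\lfloor s_jk\rfloor}(t_j)$ and
$$\widehat r_n^{(m)}(\varphi,\mathbf s)=\frac{\sum_{\mathbf i\in I(m,n)}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_{j}K(d(t_j,X_{i_j})/H_j)}{\sum_{\mathbf i\in I(m,n)}\prod_{j}K(d(t_j,X_{i_j})/H_j)}. \tag{2.1}$$
The estimator of [7] is the case $\mathbf s=(1,\dots,1)$. We do not require $\varphi$ to be symmetric.

For $t\in\mathcal T$ write
$$\phi_t(h)=\mathbb P(d(t,X_0)\le h),\qquad U_{t,i}=\phi_t(d(t,X_i)),\qquad U_i=\min_{t\in\mathcal T}U_{t,i}.$$
Let $\nu_{t,u}$ be the law of $Y_0$ given $U_{t,0}\le u$. Let $\nu_t$ be a probability measure standing for the law of $Y_0$ given $X_0=t$; condition (C.6) or (C.6′) below ties it to the model.

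For $S\subset\{1,\dots,m\}$, let $\varphi_S$ be the function obtained by integrating each $y_j$, $j\notin S$, against $\nu_{t_j}$. Define $\varphi_S^{\mathbf u}$ in the same way with the measures $\nu_{t_j,u_j}$. The target is $r^{(m)}(\varphi)=\varphi_\emptyset$, the regression for independent copies. We put $\varphi^\circ=\varphi-r^{(m)}(\varphi)$.

We also use a smoothed target $\bar r_n^{(m)}(\varphi,\mathbf s)$. To obtain it, replace both sums in (2.1) by their expectations for independent observations and fixed bandwidths, and then insert the bandwidths $H_j$.

**Definition 2.1.** A pointwise measurable class $\mathcal H$ with envelope $H$ is of *VC type*, with constants $(A,v)$, if
$$N(\varepsilon\, QH,\mathcal H,L_1(Q))\le(A/\varepsilon)^v$$
for all $0<\varepsilon\le1$ and all finite measures $Q$ with $0<QH<\infty$. This is equivalent to the usual $L_2$ formulation.

### 2.2. Conditions and comments

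**(C.1) On the small-ball probabilities.** Each $\phi_t$ is continuous, with $\phi_t(0)=0$ and $\phi_t(h)>0$ for $h>0$. In particular $U_{t,i}$ is uniform on $[0,1]$.

**(C.2) On moments and local dependence.** There are a measurable $F:\mathcal Y\to[1,\infty)$ and $q\in[2,\infty]$ with the following properties.

(C.2.1) If $q=\infty$, then $F$ is bounded. If $2<q<\infty$, then $\mathbb E[F^q(Y_0)\mathbb 1\{U_0\le u\}]=O(u)$ as $u\to0$. If $q=2$, then
$$\lim_{T\to\infty}\limsup_{u\to0}u^{-1}\mathbb E[F^2(Y_0)\mathbb 1\{F(Y_0)>T,\ U_0\le u\}]=0 .$$
This last property also follows from either of the first two.

(C.2.2) For a concave nondecreasing $g$ on $[0,1]$ with $g(0+)=0$ and $g(1)=1$,
$$\sup_{i\ne0}\mathbb E[F(Y_0)F(Y_i)\mathbb 1\{U_0\le u,\ U_i\le u\}]=O(ug(u))\qquad(u\to0).$$

**(C.3) On the mixing rate and the number of neighbors.** For $q>2$ put
$$\theta=\frac{2q-2}{q-2},\qquad\gamma=\frac12-\frac1q,\qquad\Lambda_n(\ell)=\frac{n\beta(\ell)}{\ell}\min\Big\{1,\frac{\ell^\theta}{k}\Big\},$$
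with $\theta=2$ when $q=\infty$. For $q=2$ put $\theta=\infty$, $\gamma=1$ and $\Lambda_n(\ell)=n\beta(\ell)/\ell$. Let $\mathbb D=\{1,2,4,\dots\}$. We assume that, for every $\varepsilon>0$,
$$\sum_{\ell\in\mathbb D,\ \ell\ge\varepsilon/g(p)}\Lambda_n(\ell)^\gamma\longrightarrow0 .$$

**(C.4) On the class of functions.** The class $\mathscr F$ of kernels is of VC type for the envelope $F(y_1)\cdots F(y_m)$, and $\nu_tF^2<\infty$ for $t\in\mathcal T$.

**(C.5) On the weight function.** We have $K(x)=\mu([x,\infty))\ge0$ for a finite signed measure $\mu$ on $(0,1]$. The limit $\tau_t(u)=\lim_{h\to0}\phi_t(uh)/\phi_t(h)$ exists for $|\mu|$-almost every $u$, and $\kappa_t=\int\tau_t\,d\mu>0$.

**(C.6) On the smoothness of the model.** Whenever $t_j=t_l=t$, uniformly in $\varphi,\psi\in\mathscr F\cup\{1\}$,
$$\int\varphi^{\mathbf u}_{\{j\}}\psi^{\mathbf u'}_{\{l\}}\,d\nu_{t,u}\longrightarrow\int\varphi_{\{j\}}\psi_{\{l\}}\,d\nu_t\qquad(u,\mathbf u,\mathbf u'\to0).$$

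**(C.6′) Alternative condition for degenerate kernels.** For every $B>0$ we have $\sqrt k\,\omega(Bp)\to0$, where
$$\omega(u)=\max_{t\in\mathcal T}\frac1u\int_{[0,u]\times\mathcal Y}F(y)\,d\big|\mathcal L(U_{t,0},Y_0)-\mathrm{Leb}\otimes\nu_t\big| .$$

**Comments.** The usual two-point bound, as in [7, 17], corresponds to $g(u)=u$. A general $g$ is needed already for the lag vectors $X_i=(\xi_i,\dots,\xi_{i-D+1})$, $D\ge2$, of independent uniform variables: at $t=0$ they require $g(u)=u^{1/D}$. Only pairs of observations enter (C.2), whatever the order $m$.

The product envelope in (C.4) is no restriction when $m=1$ or when the class is bounded. Condition (C.5) is automatic for $K=\mathbb 1_{[0,1]}$. Condition (C.6) is an equicontinuous form of the moment continuity used in [23]. Condition (C.6′) holds if the conditional law is $\alpha$-Hölder at each $t$ in $F$-weighted total variation and $k\,\phi_t^{-1}(Bp)^{2\alpha}\to0$ for all $B$.

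## 3. Uniform approximation by independent observations

Fix $B>0$, and let $\mathcal E=\mathcal T\times[0,B]\times\mathcal Y$. For large $n$, the events $\{U_{t,i}\le Bp\}$, $t\in\mathcal T$, are disjoint. Define the *local observation*
$$Z_i=(t,\ U_{t,i}/p,\ Y_i)\quad\text{if }U_{t,i}\le Bp,$$
and let $Z_i=\partial$, an extra point, if there is no such $t$. Let $P$ be the law of $Z_i$; it depends on $n$. We regard $F$ as a function on $\mathcal E$, and functions on $\mathcal E^r$ are extended by zero. The Hoeffding component of order $r$ is
$$\Xi_{n,r}(h)=\sum_{\mathbf i\in I(r,n)}\big[(\delta_{Z_{i_1}}-P)\otimes\dots\otimes(\delta_{Z_{i_r}}-P)\big]h .$$

**Theorem 3.1.** *Assume (C.1)–(C.3). On an extension of the probability space there are, for each large $n$, independent $Z_1^*,\dots,Z_n^*$ of law $P$, with Hoeffding components $\Xi^*_{n,r}$, such that the following holds. Let $r\ge1$, and let $\mathcal H_n$ be VC-type classes on $\mathcal E^r$ with envelope $F^{\otimes r}$ and constants independent of $n$. Then*
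$$\sup_{h\in\mathcal H_n}|\Xi_{n,r}(h)-\Xi^*_{n,r}(h)|=o_{\mathbb P}(k^{r/2}),\qquad \mathbb E\sup_{h\in\mathcal H_n}|\Xi^*_{n,r}(h)|=O(k^{r/2}).$$

No smoothness of the model is needed here, and the mixing coefficients need not be summable.

## 4. Uniform limit theorems

Let $I_c$ be the multiple Wiener–Itô integral of order $c$ for a white noise on $\mathcal T\times[0,\infty)\times\mathcal Y$ with intensity
$$\lambda=\sum_{t\in\mathcal T}\delta_t\otimes\mathrm{Leb}\otimes\nu_t .$$
It is normalized so that $I_c(f^{\otimes c})=\mathrm{He}_c(I_1(f))$ when $\|f\|_2=1$, where $\mathrm{He}_c$ is the monic Hermite polynomial. Put
$$J_{j,s}(t,x)=\mathbb 1\{t=t_j\}\frac{\mu\{u:x\le s\tau_{t}(u)\}}{s\kappa_{t}},\qquad \mathbb G_c(\varphi,\mathbf s)=\sum_{|S|=c}I_c\Big(\varphi^\circ_S\prod_{j\in S}J_{j,s_j}\Big).$$
The factor $J_{j,s_j}$ acts on the variable labelled $j$.

### 4.1. Gaussian limit

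**Theorem 4.1.** *Under (C.1)–(C.6), the process*
$$\sqrt k\,\big(\widehat r_n^{(m)}(\varphi,\mathbf s)-\bar r_n^{(m)}(\varphi,\mathbf s)\big)$$
*converges weakly in $\ell^\infty(\mathscr F\times\mathcal S)$ to a tight version of the Gaussian process $\mathbb G_1$, with paths continuous in $\mathbf s$ uniformly in $\varphi$. The centering may be replaced by $r^{(m)}(\varphi)$ if, for every $B>0$,*
$$\sqrt k\,\sup_{\varphi\in\mathscr F}\ \sup_{\mathbf u\in(0,Bp]^m}|\varphi_\emptyset^{\mathbf u}-r^{(m)}(\varphi)|\to0. \tag{4.1}$$

For $K=\mathbb 1_{[0,1]}$, the covariance of $\mathbb G_1(\varphi,\mathbf s)$ and $\mathbb G_1(\psi,\mathbf s')$ is
$$\sum_{j,l:\,t_j=t_l}\frac{\mathrm{Cov}_{\nu_{t_j}}(\varphi_{\{j\}},\psi_{\{l\}})}{\max(s_j,s'_l)} .$$

### 4.2. Wiener chaos limits

**Theorem 4.2.** *Assume (C.1)–(C.5) and (C.6′). Let $1\le c\le m$, and suppose that $\varphi^\circ_S$ vanishes identically whenever $\varphi\in\mathscr F$ and $|S|<c$. Then*
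$$k^{c/2}\big(\widehat r_n^{(m)}(\varphi,\mathbf s)-r^{(m)}(\varphi)\big)$$
*converges weakly in $\ell^\infty(\mathscr F\times\mathcal S)$ to a tight version of $\mathbb G_c$, with paths continuous in $\mathbf s$ uniformly in $\varphi$.*

### 4.3. Necessity of the mixing condition

Fix $m$, $q$ and $g$. Let $b(\ell)$ be nonincreasing with limit zero, and let $\Lambda_n^b$ denote $\Lambda_n$ with $b$ in place of $\beta$.

**Theorem 4.3.** *Suppose that, for some $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \sup_{\ell\in\mathbb D,\ \ell\ge\varepsilon/g(p)}\Lambda_n^b(\ell)>0 .$$
*Then there is a model with $\beta\le b$ and a single kernel, satisfying (C.1), (C.2), (C.4)–(C.6) and (4.1), for which the conclusions of Theorems 3.1 and 4.1 fail. If $q=\infty$, then for each $c\le m$ there is a model with $\beta\le b$ that satisfies all hypotheses of Theorem 4.2 except (C.3), and for which its conclusion fails.*

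Call the pair $(b,k)$ *admissible* if the conclusion of Theorem 4.1 holds in every model with $\beta\le b$ that satisfies (C.1), (C.2) and (C.4)–(C.6).

**Corollary 4.4.** *Condition (C.3) for $b$ is necessary and sufficient for admissibility if $q=2$. The same is true if $b$ is regularly varying and either $g(u)=u$ or the index of $b$ differs from $1-\theta$. Moreover, for $g(u)=u$:*

*(a) If $q=2$, the pair is admissible if and only if $k\,b(\lceil\varepsilon n/k\rceil)\to0$ for every $\varepsilon>0$.*

*(b) If $q>2$, every sequence $k$ is admissible if and only if $b(\ell)=o(\ell^{-\theta})$.*

*(c) If $b(\ell)=\ell^{-\rho}$ with $0<\rho\le\theta$, the pair is admissible if and only if $k=o(n^{\rho/(1+\rho)})$.*

*The same characterizations hold for Theorem 3.1 and, when $q=\infty$, for Theorem 4.2 at each rank.*

**Remark 4.5.** Condition (C.5.1) of [7], with moment order $q$, implies $\sum_\ell\ell^\delta\beta(\ell)^{1-2/q}<\infty$ for some $\delta>1-2/q$. By monotonicity, $\beta(\ell)=o(\ell^{-\theta})$. So (C.3) with $g(u)=u$ then holds for every $k$, and no counterpart of conditions (C.5.2) and (C.8) of [7] is needed. For $m=1$ and $\beta(\ell)\asymp\ell^{-\rho}$, the first of these forces $k\gg n^{2/(1+\rho)}$.

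The normalization of [7] equals $\sqrt k\,p^{(m-1)/2}$. Under the hypotheses of Theorem 4.1 and (4.1), it therefore gives the zero process when $m\ge2$.

Two of our hypotheses are stronger than those written in [7]: the product form of the envelope for unbounded kernels with $m\ge2$, and the uniformity in (C.6). We also keep the points $t_j$ fixed.

## 5. Some potential applications

### 5.1. Comparing two conditional laws

Let $\mathcal Y=\mathbb R^D$, $K=\mathbb 1_{[0,1]}$ and $(t_1,\dots,t_4)=(t,t,t',t')$ with $d(t,t')>0$. For $\sigma>0$ put $Q_\sigma(y,y')=\exp(-|y-y'|^2/\sigma^2)$ and
$$\varphi_\sigma=Q_\sigma(y_1,y_2)+Q_\sigma(y_3,y_4)-Q_\sigma(y_1,y_4)-Q_\sigma(y_3,y_2).$$
This bounded class is of VC type, because $Q_\sigma$ is monotone in $\sigma$. If $\nu_t=\nu_{t'}$, it satisfies the degeneracy hypothesis with $c=2$. Under (C.1)–(C.3) and (C.6′), the process $k\,\widehat r_n^{(4)}(\varphi_\sigma,\mathbf 1)$ therefore converges weakly in $\ell^\infty(0,\infty)$.

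For each $\sigma$, the limit has the law of $2\sum_i\lambda_i(N_i^2-1)$. Here the $N_i$ are independent standard normal variables and the $\lambda_i$ are the eigenvalues of the $\nu_t$-centered kernel $Q_\sigma$. No serial dependence parameter appears.

### 5.2. Data-driven numbers of neighbors

Suppose that random integers $\widehat k_j$ satisfy $\widehat k_j/k\to s_j\in(0,\infty)$ in probability. By the continuity in $\mathbf s$, Theorems 4.1 and 4.2 remain true when $\widehat k_j$ neighbors are used at $t_j$, with limit $\mathbb G_c(\cdot,\mathbf s)$.

## 6. Concluding remarks

Under our conditions, serial dependence affects neither the Gaussian limits nor the chaos limits of $k$NN conditional $U$-processes. Two questions remain. For $q>2$ and rates outside Corollary 4.4, the sum in (C.3) may exceed its largest term by a factor of order $\log k$, so our sufficient and necessary conditions need not coincide. Also, necessity for the chaos limits is proved only for bounded kernels.

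## 7. Mathematical developments

Constants $C$ do not depend on $n$ or on the index sets $I$ below, and $n$ is large. Put $g_n=g(p)$, so that $p\le g_n\to0$. Let $G=F/\sqrt k$ on $\mathcal E$, $G(\partial)=0$ and $\bar G=G+PG$. By (C.2), for $i\ne i'$ and any $T_n\to\infty$,
$$\begin{gathered}nP\bar G^2\le C,\qquad nP(G^2\mathbb 1\{F>T_n\})\to0,\\ \mathbb E\,\bar G(Z_i)\bar G(Z_{i'})\le Cg_n/n,\qquad\mathbb P(Z_i,Z_{i'}\in\mathcal E)\le Cpg_n.\end{gathered}\tag{7.1}$$
The same bounds hold for independent copies. The $Z_i$ take values in a Polish space, so successive couplings can be realized on one probability space.

### 7.1. General lemmas

Fix $r$ and a class $\mathcal H=\mathcal H_n$ as in Theorem 3.1. Let $\mathcal A$ consist of the families $\alpha=(\alpha_S)_{S\subset\{1,\dots,r\}}$, where $\alpha_S$ is a signed measure on $\mathcal E^S$, $\alpha_\emptyset$ is a real number, and
$$\|\alpha\|=\sum_S\int G^{\otimes S}\,d|\alpha_S|<\infty .$$
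With the product $(\alpha\alpha')_S=\sum_{T\subset S}\alpha_T\otimes\alpha'_{S\setminus T}$, this is a commutative algebra with unit, and $\|\alpha\alpha'\|\le\|\alpha\|\|\alpha'\|$. Let $\mathcal A_0=\{\alpha:\alpha_\emptyset=0\}$. Any product of $r+1$ elements of $\mathcal A_0$ vanishes. Put
$$|\alpha|_{\mathcal H}=k^{-r/2}\sup_{h\in\mathcal H}|\alpha_{\{1,\dots,r\}}(h)|\le\|\alpha\| .$$
The supremum may be taken over a countable subclass.

Let $e(z)\in\mathcal A_0$ have the component $(\delta_z-P)|_{\mathcal E}$ at each singleton and zero elsewhere, so that $\|e(z)\|\le r\bar G(z)$. For a finite set $I$ of times, put
$$\xi(Z,I)=\prod_{i\in I}(1+e(Z_i)).$$
The component of $\xi(Z,[1,n])$ at $\{1,\dots,r\}$ is $\Xi_{n,r}$.

An *atom* is a finite, possibly empty, product of independent Rademacher sums $\sum_j\epsilon_j\alpha_j$, each with deterministic $\alpha_j\in\mathcal A_0$ and $\sum_j\|\alpha_j\|^2\le1$. Random elements of $\mathcal A$ are random measures, and their expectations are taken setwise. For a random $\xi$ with $\mathbb E\|\xi\|<\infty$, let $\mathcal N(\xi)$ be the least nonnegative constant such that
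$$\mathbb E|\xi\Theta|_{\mathcal H}\le\mathcal N(\xi)\sup_{R\text{ atom}}\mathbb E|R\,\Theta|_{\mathcal H}$$
for every integrable random $\Theta$, where $\xi$, $R$ and $\Theta$ are taken independent. For a finite family $D=(D_j)$ of random elements of $\mathcal A_0$, put
$$\sigma(D)=\Big(\sum_j\mathbb E\|D_j\|^2\Big)^{1/2}+\sum_j\|\mathbb ED_j\| .$$

**Lemma 7.1.** *(i) $\mathcal N$ is a seminorm, and $\mathcal N(\xi)\le\mathbb E\|\xi\|$.*

*(ii) If $\xi,\xi'$ are independent, then $\mathcal N(\xi\xi')\le\mathcal N(\xi)\mathcal N(\xi')$.*

*(iii) If the $D_j\in\mathcal A_0$ are independent, then $\mathcal N(\sum_jD_j)\le2\sigma(D)$.*

*(iv) $\mathbb E|\xi|_{\mathcal H}\le C\mathcal N(\xi)$, where $C$ depends only on $r$ and the VC constants.*

**Lemma 7.2.** *Let $(\alpha_j,\alpha_j')$ be finitely many independent pairs of square integrable elements of $\mathcal A_0$. Put $M(\alpha)=1\vee\max_J\mathcal N(\prod_{j\in J}(1+\alpha_j))$, where $J$ runs over all sets of indices. Then*
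$$\mathcal N\Big(\prod_j(1+\alpha_j)-\prod_j(1+\alpha'_j)\Big)\le C_r\,\sigma(\alpha-\alpha')M(\alpha)M(\alpha'), \tag{7.2}$$
$$M(\alpha)\le C_r(1+\sigma(\alpha))^r. \tag{7.3}$$

### 7.2. Proof of Theorem 3.1

For independent $Z_i^*$, the elements $e(Z^*_i)$ are centered, and their $\sigma$ is bounded by (7.1). The second assertion thus follows from (7.3) and Lemma 7.1(iv). We prove the first.

**Step 1: choice of scales.** By (C.3) and a diagonal argument, there is $a=a_n\in\mathbb D$ with
$$ag_n\to0,\qquad\sum_{\ell\in\mathbb D,\ \ell\ge a}\Lambda_n(\ell)^\gamma\to0 .$$
Put $w=k^{1/\theta}$, so $w=1$ if $q=2$, and $w^+=\max(w,1/g_n)$. Let $\eta=\eta_n\to0$ so slowly that $ag_n/\eta^2\to0$ and, if $q>2$, $\eta^{-2\theta}\sup_{\ell\in\mathbb D,\ell\ge a}\Lambda_n(\ell)\to0$.

Let $L_0$, $L$ and $\ell_*$ be the largest elements of $\mathbb D$ not exceeding $\eta/g_n$, $\eta w^+$ and $\eta^2w^+$, respectively. Then
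$$a=o(L_0),\quad L_0g_n\to0,\quad a\le\ell_*=o(L),\quad L_0\le L=o(n),\quad\frac{n\beta(\ell_*)}{\ell_*}\to0. \tag{7.4}$$

Let $\mathbb I\supset[1,n]$ be a union of consecutive blocks of length $L$, with $|\mathbb I|\le2n$. For dyadic $\ell\le L$, an *$\ell$-sample* is a sequence indexed by $\mathbb I$ whose consecutive blocks of length $\ell$ are independent copies of $(Z_1,\dots,Z_\ell)$. Steps 2 and 3 couple any $L$-sample $Z'$ with a $1$-sample $Z^*$ so that
$$|\xi(Z',I)-\xi(Z^*,I)|_{\mathcal H}\xrightarrow{\ \mathbb P\ }0\quad\text{for all deterministic }I=I_n\subset\mathbb I. \tag{7.5}$$
The coupling depends on neither $r$, $\mathcal H$ nor $I$. The two steps treat complementary sets of values of $n$.

Given a sample $Z$ and a partition of $\mathbb I$ into blocks $B_j$, put
$$W_j=\sum_{i\in B_j}\bar G(Z_i),\qquad\alpha_j=\mathbb 1\{W_j\le1\}\big(\xi(Z,I\cap B_j)-1\big). \tag{7.6}$$
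The *guarded product* $\prod_j(1+\alpha_j)$ equals $\xi(Z,I)$ when all $W_j\le1$.

**Step 2: the case $w\le1/g_n$.** Here $L=L_0$, and (7.5) follows from Lemmas 7.1 and 7.2 and the next lemma.

**Lemma 7.3.** *An $L_0$-sample can be coupled with a $1$-sample, independently in each block of length $L_0$, so that the quantities (7.6) of the two samples satisfy, uniformly in $I$,*
$$\sigma(\alpha-\alpha^*)\to0,\qquad\sigma(\alpha)+\sigma(\alpha^*)\le C,\qquad\mathbb P\big(\max_j(W_j\vee W_j^*)>1\big)\to0 .$$

**Step 3: the case $w>1/g_n$.** Now $q>2$ and $L\le\eta w$. Define truncated objects $\tilde G$, $\tilde e$, $\tilde\xi$, $\tilde W_j$ by restricting $G$ and all measures to $\{G\le1/(4L)\}$. Every block of length at most $L$ then has $\tilde W_j\le1/2$.

For $q<\infty$, since $(q-1)/\theta=q/2-1$,
$$nP(G-\tilde G)\le n(4L)^{q-1}PG^q\le CL^{q-1}k^{1-q/2}\le C\eta^{q-1}\to0. \tag{7.7}$$
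For $q=\infty$ we have $G=\tilde G$ eventually. Also $nP(G-\tilde G)^2\to0$ by (7.1), because $\sqrt k/L\to\infty$.

**Lemma 7.4.** *Let $\ell\in\mathbb D$ with $L_0\le\ell<L$. A $2\ell$-sample can be coupled with an $\ell$-sample, independently in each block $B_j$ of length $2\ell$, so that the differences $D_j$ between the two values of $\tilde\xi(\cdot,I\cap B_j)$ satisfy*
$$\sigma(D)\le C(\delta_\ell+\delta_\ell^2),\qquad\delta_\ell=\sqrt{a/\ell}+\sum_{\ell'\in\mathbb D,\ a\le\ell'\le\ell}\sqrt{\ell'/\ell}\;\Lambda_n(\ell')^\gamma .$$

We pass from the guarded product of $Z'$ to $\xi(Z^*,I)$ by the following replacements. Each has the form covered by (7.2).

1. Replace the guarded product, on blocks of length $L$, by $\tilde\xi(Z',I)$. The block differences satisfy $\|D_j\|\le C\min(1,W_j-\tilde W_j)$. This follows by telescoping if $W_j\le1$, and from $W_j-\tilde W_j>1/2$ otherwise. By (7.7), $\sigma(D)\to0$ and $\mathbb P(\max_jW_j>1)\to0$.
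2. Halve the block length repeatedly, from $L$ to $L_0$, by Lemma 7.4. Summing geometric series gives $\sum_\ell\delta_\ell\le C\sqrt{a/L_0}+C\sum_{\ell'\ge a}\Lambda_n(\ell')^\gamma\to0$.
3. Pass to a $1$-sample $Z^*$ by Lemma 7.3. Its proof applies unchanged to the truncated objects, for which the indicators in (7.6) equal one.
4. Replace each $\tilde e(Z_i^*)$ by $e(Z_i^*)$. The differences are centered, and $\sigma\le C(nP(G-\tilde G)^2)^{1/2}\to0$.

Denote the successive products by $\xi_0(I),\dots,\xi_N(I)$. Let $\sigma_i$ be the maximum over $I$ of $\sigma$ in the replacement of $\xi_i$ by $\xi_{i+1}$. We have shown that $\sum_i\sigma_i\to0$. The numbers $M_i=1\vee\max_I\mathcal N(\xi_i(I))$ are finite, and (7.2) gives
$$|M_i-M_{i+1}|\le C\sigma_iM_iM_{i+1},\qquad\text{that is,}\qquad|M_i^{-1}-M_{i+1}^{-1}|\le C\sigma_i .$$
Since $M_N\le C$ by (7.3), all the $M_i$ are bounded by one constant. Summing (7.2) yields $\max_I\mathcal N(\xi_0(I)-\xi_N(I))\to0$. Lemma 7.1(iv) now gives (7.5).

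**Step 4: the original sequence.** For $x=0,\dots,r$, let $\Gamma_x$ be the set of integers whose residue modulo $L$ lies in $[x\ell_*,(x+1)\ell_*)$. These sets are disjoint. For $X\subset\{0,\dots,r\}$ put $I_X=[1,n]\setminus\bigcup_{x\in X}\Gamma_x$. An $r$-tuple cannot meet all $r+1$ sets, so inclusion and exclusion give
$$\xi(Z,[1,n])=\sum_{X\ne\emptyset}(-1)^{|X|+1}\xi(Z,I_X). \tag{7.8}$$

For each $x$, align the blocks of length $L$ so that each begins with an interval of $\Gamma_x$. By Lemma B.1 and (7.4), there is an $L$-sample that agrees with $Z$ on $[1,n]\setminus\Gamma_x$ with probability tending to one. Let $Z^{*x}$ be the $1$-sample attached to it by (7.5). Write $\approx$ for equality up to a term whose $|\cdot|_{\mathcal H}$ is $o_{\mathbb P}(1)$. For $x\in X$,
$$\xi(Z,I_X)\approx\xi(Z^{*x},I_X)\approx\xi(Z^{*x},[1,n]).$$
The second relation follows from Lemma 7.2, since only $o(n)$ independent factors are removed.

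Taking $X=\{0,x\}$ shows that $\xi(Z^{*x},[1,n])\approx\xi(Z^{*0},[1,n])$. The coefficients in (7.8) sum to one, so $\xi(Z,[1,n])\approx\xi(Z^{*0},[1,n])$. This proves the theorem with $Z^*=Z^{*0}$. ∎

### 7.3. Proofs of Theorems 4.1 and 4.2

Take $B=2s^*$, restrict $\lambda$ to $\mathcal E$, and put $\lambda_n=p^{-1}P|_{\mathcal E}$. For $\psi\in\{\varphi^\circ:\varphi\in\mathscr F\}\cup\{1\}$, $\mathbf v\in[0,B]^m$ and $z_j=(t^{(j)},x_j,y_j)$, set
$$h_{\psi,\mathbf v}(z_1,\dots,z_m)=\psi(y_1,\dots,y_m)\prod_j\mathbb 1\{t^{(j)}=t_j,\ x_j\le v_j\}.$$
Write $\lambda_n^{T}h$ for integration over the variables in $T$. Expanding $\delta_{Z_i}=P+(\delta_{Z_i}-P)$ gives
$$\begin{aligned}A_n(\psi,\mathbf v)&:=\frac{(n-m)!}{p^m\,n!}\sum_{\mathbf i\in I(m,n)}h_{\psi,\mathbf v}(Z_{\mathbf i})\\&=a_n(\psi,\mathbf v)+\sum_{S\ne\emptyset}\frac{1+O(1/n)}{k^{|S|}}\,\Xi_{n,|S|}(\lambda_n^{S^c}h_{\psi,\mathbf v}),\end{aligned}\tag{7.9}$$
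where $a_n(\psi,\mathbf v)=v_1\cdots v_m\,\psi_\emptyset^{p\mathbf v}$.

By Lemma B.6, the classes in (7.9) are of VC type with envelope $CF^{\otimes S}$, uniformly in $n$. By Theorem 3.1, the term indexed by $S$ is therefore uniformly $O_{\mathbb P}(k^{-|S|/2})$. In particular,
$$\sup_{\mathbf v}|A_n(1,\mathbf v)-v_1\cdots v_m|=O_{\mathbb P}(k^{-1/2}). \tag{7.10}$$
Define $V_c(\varphi,\mathbf v)=\sum_{|S|=c}I_c(\lambda^{S^c}h_{\varphi^\circ,\mathbf v})$. It satisfies $\mathbb E|V_c(\varphi,\mathbf v)-V_c(\varphi,\mathbf v')|^2\le C|\mathbf v-\mathbf v'|$.

**Deterministic radii, Gaussian case.** Put $V_{n,1}=\sqrt k\,(A_n-a_n)(\varphi^\circ,\mathbf v)$. By (7.9) and Theorem 3.1, up to a uniform $o_{\mathbb P}(1)$ this equals
$$k^{-1/2}\sum_{i=1}^n\big(f_{n,\varphi,\mathbf v}(Z_i^*)-Pf_{n,\varphi,\mathbf v}\big),\qquad f_{n,\varphi,\mathbf v}=\sum_j\lambda_n^{\{j\}^c}h_{\varphi^\circ,\mathbf v}.$$
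The product moment $\lambda_n(f_{n,\varphi,\mathbf v}f_{n,\psi,\mathbf v'})$ equals
$$\sum_{j,l:\,t_j=t_l}\Big(\prod_{i\ne j}v_i\Big)\Big(\prod_{i\ne l}v_i'\Big)(v_j\wedge v_l')\int(\varphi^\circ)^{p\mathbf v}_{\{j\}}(\psi^\circ)^{p\mathbf v'}_{\{l\}}\,d\nu_{t_j,\,p(v_j\wedge v_l')} .$$
By (C.6), it converges uniformly to the covariance of $V_1$. The envelope conditions of Lemma B.4 follow from (7.1) and $n(PG)^2=O(p)$. Hence $V_{n,1}$ converges weakly to $V_1$.

**Deterministic radii, degenerate case.** Now put $V_{n,c}=k^{c/2}A_n(\varphi^\circ,\mathbf v)$. By (C.6′), the signed measure $\Delta=\lambda_n-\lambda$ satisfies $\int F\,d|\Delta|=o(k^{-1/2})$. In (7.9), including the term $S=\emptyset$, expand
$$\lambda_n^{S^c}h_{\varphi^\circ,\mathbf v}=\sum_{T\subset S^c}\Delta^T\lambda^{(S\cup T)^c}h_{\varphi^\circ,\mathbf v}.$$
The terms with $|S|+|T|<c$ vanish by degeneracy. By Lemma B.6 and Theorem 3.1, each other term contributes to $V_{n,c}$, uniformly,
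$$O_{\mathbb P}\Big(k^{(c-|S|)/2}\Big(\int F\,d|\Delta|\Big)^{|T|}\Big).$$
This is $o_{\mathbb P}(1)$ unless $|S|=c$ and $T=\emptyset$. Consequently
$$V_{n,c}=k^{-c/2}\,\Xi^*_{n,c}(f_{\varphi,\mathbf v})+o_{\mathbb P}(1),\qquad f_{\varphi,\mathbf v}=\sum_{|S|=c}\lambda^{S^c}h_{\varphi^\circ,\mathbf v}.$$

Couple each $Z_i^*$ maximally, and independently over $i$, with a variable $Z_i^\circ$ whose law on $\mathcal E$ is $p\lambda$. Center each sample by its own law. The differences of the corresponding elements $e(\cdot)$ are centered, and
$$\sigma^2\le C\int F^2\,d|\Delta|\to0$$
by (C.2.1), (C.4) and (C.6′). By Lemmas 7.1 and 7.2, we may replace $Z^*$ by $Z^\circ$.

The kernels $f_{\varphi,\mathbf v}$ are $\lambda$-canonical. The resulting statistic is therefore a canonical $U$-sum of $N_n$ independent points of law $\lambda/\lambda(\mathcal E)$. Here $N_n$ is binomial, independent of these points, and $N_n/k\to\lambda(\mathcal E)$ in probability. Lemma B.5 shows that $V_{n,c}$ converges weakly to $V_c$.

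**Random radii.** Theorem 3.1 with $r=1$ gives
$$\sup_{v\le B}\big|k^{-1}\#\{i\le n:U_{t,i}\le vp\}-v\big|\xrightarrow{\ \mathbb P\ }0 .$$
Since $\phi_{t_j}(H_j)$ is an order statistic of the $U_{t_j,i}$, it follows that $\phi_{t_j}(H_j)/p\to s_j$ and $H_j\to0$ in probability, uniformly in $\mathbf s$. Put $\widehat v_j(u)=\phi_{t_j}(uH_j)/p$. By (C.5) and dominated convergence,
$$\sup_{\mathbf s}\int|\widehat v_j(u)-s_j\tau_{t_j}(u)|\,|\mu|(du)\xrightarrow{\ \mathbb P\ }0. \tag{7.11}$$

Almost surely no $d(t,X_i)$ lies in an interval of constancy of $\phi_t$. Thus $d(t,X_i)\le h$ is equivalent to $U_{t,i}\le\phi_t(h)$, simultaneously for all $h$, and
$$K(d(t_j,X_i)/H_j)=\int\mathbb 1\{U_{t_j,i}\le p\,\widehat v_j(u)\}\,\mu(du).$$
Write $\langle f\rangle=\int f(\widehat v_1(u_1),\dots,\widehat v_m(u_m))\,\mu^{\otimes m}(d\mathbf u)$. With probability tending to one,
$$\widehat r_n^{(m)}-r^{(m)}=\frac{\langle A_n(\varphi^\circ,\cdot)\rangle}{\langle A_n(1,\cdot)\rangle},\qquad\bar r_n^{(m)}-r^{(m)}=\frac{\langle a_n(\varphi^\circ,\cdot)\rangle}{\langle a_n(1,\cdot)\rangle}. \tag{7.12}$$
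Both denominators converge uniformly to $\prod_js_j\kappa_{t_j}$, by (7.10) and (7.11).

In both cases $V_{n,c}$ is bounded in probability and asymptotically equicontinuous in $\mathbf v$, uniformly in $\varphi$. By (7.11) and Markov's inequality for $|\mu|$, we may replace $\widehat v_j$ by $s_j\tau_{t_j}$ in $\langle V_{n,c}\rangle$, with a uniform error $o_{\mathbb P}(1)$. The continuous mapping theorem and the linearity of $I_c$ then show that $\langle V_{n,c}\rangle/\langle A_n(1,\cdot)\rangle$ converges weakly to $\mathbb G_c$. The limit inherits its continuity in $\mathbf s$ from $V_c$. This proves Theorem 4.2.

For Theorem 4.1, (7.12) gives
$$\sqrt k\,(\widehat r_n^{(m)}-\bar r_n^{(m)})=\frac{\langle V_{n,1}\rangle-(\bar r_n^{(m)}-r^{(m)})\sqrt k\,\langle(A_n-a_n)(1,\cdot)\rangle}{\langle A_n(1,\cdot)\rangle}.$$
Condition (C.6) with $\psi=1$ shows that $\bar r_n^{(m)}-r^{(m)}=o_{\mathbb P}(1)$ uniformly. By (7.10), the second term of the numerator is negligible. Under (4.1), the same difference is $o_{\mathbb P}(k^{-1/2})$. ∎

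### 7.4. Proof of Theorem 4.3

**Construction.** Choose sample sizes $n_j$, with corresponding $k_j$ and $p_j$, and lengths $\ell_j\ge\varepsilon/g(p_j)$ such that $\inf_j\Lambda^b_{n_j}(\ell_j)>0$. Then $\ell_j\to\infty$ and $\ell_j=o(n_j)$. Passing to a subsequence, assume that $p_{j+1}\le p_j/2$, $b(\ell_{j+1})\le b(\ell_j)/2$ and $b(\ell_1)\le1$. Put
$$N_j=\ell_j\wedge\lfloor k_j^{1/\theta}\rfloor,\quad y_j=N_j^{1/(q-2)}\qquad(q>2),$$
$$N_j=\ell_j\wedge\lfloor k_j^{1/2}\rfloor,\quad y_j=k_j^{1/2}/N_j\qquad(q=2).$$
Thus $N_j\to\infty$ and $y_j\ge1$, with $y_j=1$ if $q=\infty$.

Let $z_j=N_jy_j/\sqrt{k_j}\le1$ and $\pi_j=c_0/(n_jz_j^2)$. We have $z_j=1$ if $q=2$, and $z_j^2\ge2^{-\theta}\min(1,\ell_j^\theta/k_j)$ otherwise. Hence, for a small constant $c_0>0$,
$$\pi_j\ell_j\le b(\ell_j)/4,\qquad\pi_jN_j^2y_j^2=c_0p_j. \tag{7.13}$$

At each integer time start a Poisson($\pi_j$) number of *episodes* of type $j$, independently over times and types. An episode covers $\ell_j$ consecutive times. It carries a fair sign and *requests* a uniformly chosen set of $N_j$ of these times. The number of requests at a given time is Poisson with mean at most $1/2$.

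Call time $i$ *planted* if it receives exactly one request. If that request has type $j$, draw $X_i$ uniformly from $[p_j/4,p_j/2]$, and let $Y_i$ be $y_j$ times the sign of the episode. At all other times let $(X_i,Y_i)=(V_i,\epsilon_i)$, where the $V_i$ are uniform on $[0,1]$ and the $\epsilon_i$ are fair signs. All draws are independent.

Take $t_1=\dots=t_m=0$, $K=\mathbb 1_{[0,1]}$, $F(y)=|y|$ on the set of possible responses, and $\nu_0$ the law of a fair sign. The kernel $\varphi$ is the product of its first $c$ arguments, with $c=1$ unless $q=\infty$.

**Verification of the hypotheses.** Resampling the episodes that meet both $(-\infty,0]$ and $[\ell,\infty)$ makes the future independent of the past. Hence
$$\beta(\ell)\le2\sum_j\pi_j(\ell_j-\ell)_+\le b(\ell).$$
By (7.13),
$$\mathbb E[Y_0^2;\ X_0\le h,\ 0\text{ planted}]\le\sum_{p_j\le4h}c_0p_j/N_j=o(h). \tag{7.14}$$
For $2<q<\infty$ the corresponding $q$th moment is $O(h)$, since $y_j^{q-2}=N_j$. Also $\phi_0(h)\sim\varkappa h$, where $\varkappa>1/2$ is the probability that a time is not planted. This gives (C.1) and (C.2.1).

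The conditional law of $Y_0$ given $X_0$ is symmetric. So $\bar r_n^{(m)}=r^{(m)}=0$, and (7.14) gives (C.6). If $q=\infty$, then $\omega\equiv0$.

For (C.2.2), let $R_i$ be the sum of the $y_j$ over the requests at time $i$ with $p_j\le4h$. Then
$$F(Y_i)\mathbb 1\{X_i\le h\}\le\mathbb 1\{V_i\le h\}+R_i,\qquad\mathbb ER_i\le Ch .$$
For $i\ne0$, the covariance formula for Poisson sums gives
$$\mathrm{Cov}(R_0,R_i)\le\sum_{p_j\le4h}\pi_j\ell_j(N_j/\ell_j)^2y_j^2=\sum_{p_j\le4h}\frac{c_0p_j}{\ell_j}\le Chg(h).$$
Since $h\le g(h)$, condition (C.2.2) follows.

**Failure of the limit.** Let $n=n_j$. By (7.14), only $o_{\mathbb P}(k)$ planted points lie in $[0,2p]$. By the ergodic theorem, $(\varkappa+o_{\mathbb P}(1))n$ times are not planted. The binomial law of large numbers then shows that $p/2\le H_{n,k}(0)\le2p$ with probability tending to one.

Let $T_n$ be $k^{-1/2}$ times the sum of the responses of the $k$ neighbors, and let $\zeta_n$ be its planted part. Conditionally on everything except the $\epsilon_i$, the difference $T_n-\zeta_n$ is asymptotically standard normal.

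We claim that $\zeta_n$ tends to zero in probability along no subsequence. Consider the episodes of type $j$ contained in $[1,n]$. Their number $\Pi$ is Poisson, with mean between $n\pi_j/2$ and $n\pi_j$. Let $\Sigma$ be the sum over them of $(y_jN')^2/k$, where $N'$ is the number of times planted by the episode.

By the Mecke formula, each request is the only one at its time with probability at least $e^{-1/2}>1/2$. Jensen's inequality gives $\mathbb E\Sigma\ge c_0/8$. Since $\Sigma\le z_j^2\Pi$, we also have $\mathbb E\Sigma^2\le c_0^2+c_0$. On the event $H_{n,k}(0)\ge p/2$, the variable $\zeta_n$ is a Rademacher sum in the episode signs, with conditional variance at least $\Sigma$. The Paley–Zygmund inequality, applied to $\Sigma$ and then to this sum, proves the claim.

By Newton's identities, $k^{c/2}\widehat r_n^{(m)}(\varphi,\mathbf 1)=Q_n(T_n)$, where the $Q_n$ are polynomials of degree $c$ converging to $\mathrm{He}_c$. For $c\ge2$ this uses $Y_i^2=1$. Suppose that the asserted limit $\mathrm{He}_c(N)$ holds, with $N$ standard normal. Then $T_n$ is tight. Along a subsequence it converges in law to $N+\zeta$, where $\zeta$ is independent of $N$ and not almost surely zero. But
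$$\mathbb E\,\mathrm{He}_c(N+\zeta)^2=\sum_{i=0}^c\binom ci^2(c-i)!\,\mathbb E\zeta^{2i}>c!=\mathbb E\,\mathrm{He}_c(N)^2,$$
a contradiction.

Finally, Section 7.3 uses (C.3) only through Theorem 3.1. The conclusion of that theorem must therefore fail too. ∎

### 7.5. Proof of Corollary 4.4

For $\ell\ge w=k^{1/\theta}$ we have $\Lambda^b_n(2\ell)\le\Lambda^b_n(\ell)/2$. For $q>2$ and $\ell\le w$ we have $\Lambda_n^b(\ell)=\ell^{\theta-1}b(\ell)/p$. So the sum in (C.3) is bounded by a multiple of its largest term if $q=2$, or if $b$ is regularly varying with index other than $1-\theta$. Theorem 4.3 then gives necessity, and (a) follows.

Now let $g(u)=u$, and let $\ell$ be the first dyadic integer not below $\varepsilon/p$. For $q>2$,
$$\Lambda_n^b(\ell)\asymp\min(k,\ell^\theta)\,b(\ell). \tag{7.15}$$
If the index is $1-\theta$, then $\ell^\theta b(\ell)\to\infty$. So (7.15) can tend to zero only if $\ell>w$ eventually, and the sum is again geometric.

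In (b), sufficiency follows from $\Lambda_n^b(\ell')\le o(1)/(\ell'p)$, uniformly in $\ell'\ge\ell$. For necessity take $k=\lfloor n^{\theta/(1+\theta)}\rfloor$. Then $k\asymp\ell^\theta$ in (7.15), and $\ell$ runs through all large powers of two.

In (c), sufficiency follows from $\Lambda_n^b(\ell')\le n(\ell')^{-1-\rho}$. Necessity follows from (7.15), since $\ell^{\theta-\rho}\ge1$, or from (a) if $q=2$. ∎

## A. Proofs of lemmas

**Proof of Lemma 7.1.** (i) The value $\mathcal N(\xi)$ depends only on the law of $\xi$, so the seminorm properties follow from those of $|\cdot|_{\mathcal H}$. A deterministic element is $\alpha_\emptyset+\alpha'$ with $\alpha'\in\mathcal A_0$. Both $1$ and $\epsilon\alpha'/\|\alpha'\|$ are atoms. Conditioning on $\xi$ gives the bound.

(ii) Apply the definition to $\xi$ with multiplier $\xi'\Theta$, and then to $\xi'$ with multiplier $R\Theta$. A product of independent atoms is an atom.

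(iii) The mean contributes at most $\sum_j\|\mathbb ED_j\|$, by (i). Conditionally on $\Theta$, symmetrization bounds the centered part by $2\mathbb E|(\sum_j\epsilon_jD_j)\Theta|_{\mathcal H}$. Given the $D_j$, the Rademacher sum is $(\sum_j\|D_j\|^2)^{1/2}$ times an atom.

(iv) Take $\Theta=1$. It suffices to bound $\mathbb E|R|_{\mathcal H}$ for an atom with $s$ factors, $1\le s\le r$. Its top component is
$$\sum_{\mathbf j}\epsilon_{1,j_1}\cdots\epsilon_{s,j_s}\rho_{\mathbf j},$$
with signed measures satisfying $\sum_{\mathbf j}\|\rho_{\mathbf j}\|^2\le1$. Put $Q=\sum_{\mathbf j}\|\rho_{\mathbf j}\|\,|\rho_{\mathbf j}|$, so that $QG^{\otimes r}\le1$. For $h,h'\in k^{-r/2}\mathcal H$,
$$\sum_{\mathbf j}\rho_{\mathbf j}(h)^2\le1,\qquad\sum_{\mathbf j}\rho_{\mathbf j}(h-h')^2\le2Q|h-h'| .$$
The $L_2$ covering numbers of this chaos are therefore at most $(2A/\varepsilon^2)^v$ for $\varepsilon\le1$. Lemma B.3 completes the proof. ∎

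**Proof of Lemma 7.2.** Put $D_j=\alpha_j-\alpha_j'$ and
$$Q_t(x)=\sum_jD_j\prod_{i\ne j}\big(1+x(t\alpha_i+(1-t)\alpha_i')\big).$$
Differentiating $\prod_j(1+t\alpha_j+(1-t)\alpha'_j)$ in $t$ shows that the difference in (7.2) is $\int_0^1Q_t(1)\,dt$. By nilpotency, $Q_t$ is a polynomial in $x$ of degree at most $r-1$. So $Q_t(1)$ is a linear combination of the values $Q_t(i/r)$, $0\le i<r$, with coefficients depending only on $r$.

For $x<1$, assign each index independently to $J_0$, $J_1$ or $J_2$, with probabilities $1-x$, $xt$ and $x(1-t)$. Then $(1-x)Q_t(x)$ is the average, over these assignments, of
$$\Big(\sum_{j\in J_0}D_j\Big)\prod_{j\in J_1}(1+\alpha_j)\prod_{j\in J_2}(1+\alpha_j').$$
For each assignment the three factors are independent. Lemma 7.1(i)–(iii) gives (7.2).

Next apply (7.2) to the subfamilies of $x\alpha$, with $\alpha'=0$. This gives $M(x\alpha)\le1+C_rx\sigma(\alpha)M(x\alpha)$. Since $M(x\alpha)$ is finite, it is at most $2$ for $0\le x\le x_0=(1+2C_r\sigma(\alpha))^{-1}$. Each product $\prod_{j\in J}(1+x\alpha_j)$ is a polynomial in $x$ of degree at most $r$. Lagrange interpolation at the points $ix_0/r$, $0\le i\le r$, gives $M(\alpha)\le Cx_0^{-r}$. This is (7.3). ∎

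**Proof of Lemma 7.3.** Put
$$O_j=\sum_{i\ne i'\in B_j}\bar G(Z_i)\bar G(Z_{i'})+\sum_{i\in B_j}\bar G(Z_i)^2\,\mathbb 1\{\bar G(Z_i)>1/2\}.$$
By (7.1) and (7.4), $\sum_j\mathbb EO_j\to0$ and $\sum_j\mathbb EW_j^2\le C$. Since $W_j^2\le W_j/2+O_j$, we have $W_j\le W_j^2\le2O_j$ on $\{W_j>1\}$. In particular $\mathbb P(\max_jW_j>1)\to0$.

Let $S_j=\sum_{i\in I\cap B_j}e(Z_i)$. It is centered, and $\|S_j\|\le rW_j$. If $W_j\le1$, then $\alpha_j-S_j$ is a sum of products of at least two distinct factors $e(Z_i)$. Its norm is then at most $C\min(O_j,1)$. If $W_j>1$, then $\alpha_j-S_j=-S_j$. In both cases
$$\|\alpha_j-S_j\|+\|\alpha_j-S_j\|^2\le CO_j .$$
Hence $\sigma(\alpha-S)\to0$ and $\sigma(\alpha)\le C$. The same statements hold for the $1$-sample. It remains to find a coupling with $\sum_j\mathbb E\|S_j-S_j^*\|^2\to0$.

Couple the two block laws $\pi$ and $\pi^*$ maximally. Let $\Omega_i$ be the set of configurations whose only point in $\mathcal E$ is at position $i$, and identify it with $\mathcal E$. On $\Omega_i$ both laws are dominated by $P|_{\mathcal E}$. By (7.1), each falls short of it by a mass of at most $CL_0pg_n$. Thus
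$$(\pi\wedge\pi^*)(\Omega_i)\ge P(\mathcal E)-CL_0pg_n .$$
Let $E_j$ be the event that the two $j$th blocks differ. For $i\in B_j$ it follows that $\mathbb P(E_j,\ Z_i\in\mathcal E)\le CL_0pg_n$, and likewise for $Z_i^*$. Moreover,
$$\|S_j-S_j^*\|^2\le C(O_j+O_j^*)+C\,\mathbb 1_{E_j}\sum_{i\in B_j}\big(G(Z_i)^2+G(Z_i^*)^2\big).$$
The expectations of the last terms sum to at most $CT_n^2L_0g_n+CnP(G^2\mathbb 1\{F>T_n\})$. This tends to zero if $T_n\to\infty$ slowly enough. ∎

**Proof of Lemma 7.4.** All objects are truncated, and we omit the tildes. Every product of factors $1+e(\cdot)$ over at most $L$ times then has norm at most $\exp(r/2)$.

We have $\|G\|_q\le Cp^{-\gamma}n^{-1/2}$ and $\gamma(\theta-1)=1/2$. Hence, for $\ell'\le w$,
$$\|G\|_q\,\beta(\ell')^\gamma\le C\Lambda_n(\ell')^\gamma/\sqrt{n\ell'}. \tag{A.1}$$
Label a block by $-\ell+1,\dots,\ell$. Keep its left half, and replace its right half by the copy $Z'$ of Lemma B.2. Doing this independently in each block produces an $\ell$-sample.

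*Second moment.* Let $\tau$ be the last time of disagreement in the block, with $\tau=0$ if there is none. Then $\mathbb P(\tau\ge i)\le\beta(i)$. By telescoping,
$$\|D\|\le C\sum_{i=1}^\ell\big(G(Z_i)+G(Z_i')\big)\mathbb 1\{\tau\ge i\}.$$
By (7.1) and $ag_n\le1$, the terms with $i<a$ have a sum of $L_2$ norm at most $C\sqrt{a/n}$. By Hölder's inequality and (A.1), those with $\ell'\le i<2\ell'$ contribute at most $C\sqrt{\ell'/n}\,\Lambda_n(\ell')^\gamma$. Therefore $\mathbb E\|D\|^2\le C(\ell/n)\delta_\ell^2$.

*Mean.* Put $e_i=e(Z_i)\mathbb 1\{i\in I\}$. Write the products over the left and right halves as $1+\sum_{i\le0}A_i$ and $1+\sum_{i'\ge1}A'_{i'}$, where
$$A_i=e_i\prod_{-\ell<u<i}(1+e_u),\qquad A'_{i'}=e_{i'}\prod_{i'<u\le\ell}(1+e_u).$$
The two halves are independent after the replacement, so
$$\mathbb ED=\sum_{i\le0<i'}\big(\mathbb E[A_iA'_{i'}]-\mathbb EA_i\,\mathbb EA'_{i'}\big).$$
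The element $A_i$ depends only on times up to $i$, and $\|A_i\|\le C\bar G(Z_i)$. The element $A'_{i'}$ depends only on times from $i'$ on, and $\|A'_{i'}\|\le C\bar G(Z_{i'})$.

By (7.1), each summand has norm at most $Cg_n/n$. We may also couple $A'_{i'}$ with a copy independent of $A_i$, at an error probability of at most $\beta(i'-i)$. Hölder's inequality then bounds the summand by $C\|G\|_q^2\,\beta(i'-i)^{2\gamma}$. At most $u$ pairs have $i'-i=u$. Using the first bound for $u<a$, and the second with (A.1) for $u\ge a$, we get
$$\|\mathbb ED\|\le\frac Cn\Big(a^2g_n+\sum_{\ell'\in\mathbb D,\ a\le\ell'\le\ell}\ell'\Lambda_n(\ell')^{2\gamma}\Big)\le C\frac\ell n\,\delta_\ell^2 .$$
There are at most $n/\ell$ blocks, and the lemma follows. ∎

## B. Auxiliary results

**Lemma B.1** ([10]). *Consider $V$ successive groups of variables of a stationary sequence, separated by gaps of at least $\ell$. Their joint law and the product of their laws differ by at most $(V-1)\beta(\ell)$ on every event.*

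**Lemma B.2** ([14]; [22, Chapter 5]). *Let $(Z_i)$ be stationary with values in a Polish space. On an extended probability space there is a copy $(Z'_i)_{i\ge1}$ of $(Z_i)_{i\ge1}$, independent of $(Z_i)_{i\le0}$, such that $\mathbb P(Z_i\ne Z_i'\text{ for some }i\ge\ell)\le\beta(\ell)$ for all $\ell\ge1$.*

**Lemma B.3** ([8, Section 5.1]). *Let $R(h)$ be a homogeneous Rademacher chaos of order $s$, indexed by a countable set. Let $N(\varepsilon)$ be the covering numbers and $D$ the diameter of this set for the $L_2$ distance of $R$. Then*
$$\mathbb E\sup_{h,h'}|R(h)-R(h')|\le C_s\int_0^D\big(\log(1+N(\varepsilon))\big)^{s/2}\,d\varepsilon .$$

**Lemma B.4** (a case of [24, Theorem 2.11.1]). *Let $Z_{n,1},\dots,Z_{n,n}$ be independent with law $P_n$. Let $\{f_{n,\tau}\}_{\tau\in T}$ be of VC type, with constants independent of $n$ and envelope $G_n$. Assume that $nP_nG_n^2=O(1)$, that $n(P_nG_n)^2\to0$, and that $nP_n(G_n^2\mathbb 1\{G_n>\varepsilon\})\to0$ for all $\varepsilon>0$. Assume also that $nP_n(f_{n,\tau}f_{n,\tau'})\to\Gamma(\tau,\tau')$ uniformly. Then $\sum_i(f_{n,\tau}(Z_{n,i})-P_nf_{n,\tau})$ converges weakly in $\ell^\infty(T)$ to a tight centered Gaussian process with covariance $\Gamma$. Its paths are uniformly continuous for its $L_2$ distance.*

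**Lemma B.5** ([1, Section 5]; [8, Section 5.3]). *Let $Z_1,Z_2,\dots$ be independent with law $Q$. Let $\mathcal H$ be a VC-type class of $Q$-canonical kernels of order $c$, with envelope in $L_2(Q^{\otimes c})$. Then $N^{-c/2}\sum_{\mathbf i\in I(c,N)}h(Z_{\mathbf i})$ converges weakly in $\ell^\infty(\mathcal H)$ to the multiple integral of $h$ for a white noise of intensity $Q$. The limit has a tight version with uniformly $L_2$-continuous paths.*

**Lemma B.6** (see [19]). *Sums and products of VC-type classes are of VC type for the sum and the product of the envelopes. Indicators of intervals form a VC-type class. If some variables are integrated against a fixed signed measure $\Delta$, and the envelope against $|\Delta|$, the class remains of VC type with the same constants, provided the new envelope is finite.*

The last assertion is Definition 2.1 applied to $Q\otimes|\Delta|$.
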